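# The Saturation Threshold of Stochastic Gradient Descent Under Drifting Covariate Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case rate of one-pass stochastic gradient descent (SGD) for least squares regression in a Hilbert space when the input law may change at every step. The input covariances stay between $a\Sigma$ and $b\Sigma$ for a fixed operator $\Sigma$, but need not converge. For smoothness $r\ge 1/2$ and eigenvalues $i^{-1/p}$, the minimax rate with i.i.d. data is $n^{-2r/(2r+p)}$. We prove that unregularized SGD retains this rate under drift if and only if
$$r<r_*=\frac12+\frac{2\sqrt\kappa}{(1+\sqrt\kappa)^2},\qquad \kappa=\frac ba .$$
For $r>r_*$, its best rate over all deterministic step sizes up to $1/(4b)$ and all convex averages of the iterates is exactly $n^{-2r_*/(2r_*+p)}$. We also find the threshold for Gaussian inputs reweighted by bounded likelihood ratios. Finally, we show that SGD with weight decay attains the minimax rate for all $1/2\le r\le1$ under every such drift.

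## 1. Introduction

Stochastic gradient descent is the standard method for learning from data streams, from adaptive filtering to kernel regression and large-scale pretraining. The inputs of a real stream are seldom identically distributed, since sources are mixed in changing proportions and sampling rules are revised. For example, consider the measurement equation
$$y_k=\langle f^*,x_k\rangle+\xi_k,\qquad k\ge0,\tag{1}$$
in a Hilbert space $\mathscr H$. Regression in a reproducing kernel Hilbert space (RKHS) is the case in which $x_k$ is the kernel section at the $k$-th input. We speak of *drifting covariate shift* when the target $f^*$ is fixed and the law of $x_k$ depends on $k$.

The theory for i.i.d. data is well developed. Ying and Pontil [1] and Tarrès and Yao [2] obtained rates for unregularized and regularized online algorithms. Dieuleveut and Bach [3] showed that averaged SGD attains the minimax rate of Caponnetto and De Vito [4] for a range of smoothness exponents $r$. Mücke *et al.* [5] removed the upper limit on $r$ by tail averaging. Ridge regression, in contrast, *saturates*: its rate stops improving at $r=1$ [6]. Zou *et al.* [7] gave further comparisons in favor of the implicit regularization of SGD.

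For a fixed shift between training and test inputs, Ma *et al.* [8] proved that kernel ridge regression is optimal under bounded likelihood ratios, and Liu and Guo [9] treated weighted spectral algorithms. Wu *et al.* [10] analyzed SGD with one change of the input law. Zhang *et al.* [11] studied test laws that keep changing.

For training laws that keep changing, Smale and Zhou [12] and Hu and Zhou [13] derived rates when these laws converge. Zhang *et al.* [14] proved consistency of the unregularized algorithm when windowed conditional covariances approach a fixed injective operator. Zhang and Li [15] proved consistency of a regularized algorithm under an operator lower bound and a slowly varying regularization path. The bounds of Cesa-Bianchi *et al.* [16] allow arbitrary inputs, but make no use of smoothness beyond $f^*\in\mathscr H$.

To our knowledge, the following questions have remained open for streams that never settle down.

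- Does a bounded drift change only the constants in the rate of SGD, or also the exponent?
- If it changes the exponent, what is the exact rate, and can step sizes or averaging repair it?
- Is the implicit regularization of SGD still as good as explicit regularization?

We answer all three. The exponent is governed by the cosine $\beta$ of the largest angle through which the drift can turn the whitened gradient. Unregularized SGD saturates at $r_*=\frac12+\frac{\beta}{1+\beta}$, with matching upper and lower bounds for every $r\ge1/2$, including a logarithmic factor at $r=r_*$. The threshold is below $1$ for arbitrarily small drift and tends to $1/2$ for large drift. SGD with weight decay stays optimal up to $r=1$. Thus drift reverses the usual order of the two saturation levels.

The main difficulty is that the covariances do not commute, so the error cannot be studied one eigendirection at a time. There is also no spectral gap. As in [14], we bound operator products on individual vectors and treat a martingale term separately. For the products, we balance the decay of the error against the growth of a stronger norm, as DeVore and Temlyakov [17] did for greedy approximation. The sharp constant comes from the reflection argument behind Buzano's inequality [18]. For the lower bound, we construct a self-similar trajectory along which this inequality is asymptotically an equality.

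Section 2 gives the model and the algorithm. Section 3 contains the upper bounds, Section 4 the lower bounds, and Section 5 the conclusions. Theorems are proved in Appendix A and lemmas in Appendices B and C.

We use the following notation. The space $\mathscr H$ is real, separable and infinite-dimensional, $(x\otimes x)f=\langle f,x\rangle x$, and $\preceq$ is the order of self-adjoint operators. The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, may change from line to line. They depend only on the parameters $a,b,\beta,L,\sigma,p,r$ introduced below.

## 2. Online Regression Under Drifting Covariate Shift

### 2.1 The Data Stream

Let $\Sigma$ be a positive injective operator with an orthonormal eigenbasis $\{e_i\}$ and eigenvalues $\mu_i$. It is the second moment operator of the test inputs, so the excess risk is
$$\mathcal E(f)=\|\Sigma^{1/2}(f-f^*)\|^2 .$$
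We call $\Sigma_k=\mathbb E[x_k\otimes x_k]$ the covariance at time $k$.

**Assumption 2.1.** The pairs $(x_k,\xi_k)$ in (1) are independent, $\mathbb E[\xi_k|x_k]=0$, and $\mathbb E[\xi_k^2|x_k]\le\sigma^2$, where $\sigma>0$.

**Assumption 2.2.** There are constants $0<a<1<b$ and $L\ge4b$ such that, for all $k$,
$$a\Sigma\preceq\Sigma_k\preceq b\Sigma,\qquad \mathbb E\big[\|x_k\|^2x_k\otimes x_k\big]\preceq L\Sigma_k .$$

**Assumption 2.3.** There are $p\in(0,1)$ and $r\ge1/2$ such that $\mu_i\le i^{-1/p}$ and $\sum_i\mu_i^{1-2r}\langle f^*,e_i\rangle^2\le1$.

**Remark 2.1.** The first part of Assumption 2.2 holds if the likelihood ratio of $x_k$ with respect to the test law lies in $[a,b]$. The second part holds for bounded kernels and for Gaussian inputs. Nothing is assumed about how $\Sigma_k$ moves between its bounds. Assumption 2.3 consists of the usual capacity and source conditions, and gives $\|\Sigma\|\le1$ and $\|f^*\|\le1$.

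### 2.2 The Learning Algorithm

Given deterministic step sizes $\gamma_k\ge0$ and a weight decay $\lambda\ge0$, let
$$f_0=0,\qquad f_{k+1}=f_k-\gamma_k\big[(\langle f_k,x_k\rangle-y_k)x_k+\lambda f_k\big].\tag{2}$$
The algorithm is *unregularized* if $\lambda=0$. After $n$ observations it returns
$$\hat f=\sum_{k=0}^n\omega_kf_k,\qquad \omega_k\ge0,\quad \sum_{k=0}^n\omega_k=1,\tag{3}$$
with deterministic weights. This includes the last iterate, early stopping at a fixed time, and the tail average
$$\bar f=\frac1N\sum_{k=N}^{2N-1}f_k,\qquad N=\lfloor n/2\rfloor .$$
By independence, the mean error $m_k=\mathbb E f_k-f^*$ satisfies
$$m_{k+1}=\big(I-\gamma_k(\Sigma_k+\lambda I)\big)m_k-\gamma_k\lambda f^*,\qquad m_0=-f^*.\tag{4}$$

## 3. Convergence Analysis

### 3.1 Polynomial Stability of Time-Varying Difference Equations

For $\lambda=0$, equation (4) becomes
$$m_{k+1}=(I-\gamma_k\Sigma_k)m_k.\tag{5}$$
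By Assumption 2.2, $\Sigma_k=\Sigma^{1/2}B_k\Sigma^{1/2}$ for a unique self-adjoint $B_k$ with $aI\preceq B_k\preceq bI$. We call $B_k$ the *whitened covariance*.

**Condition 3.1.** There is $\beta\in(0,1]$ such that $\langle B_kw,w\rangle\ge\beta\|B_kw\|\|w\|$ for all $k$ and all $w\in\mathscr H$.

This condition is no additional restriction. Since $(B_k-aI)(bI-B_k)\succeq0$,
$$(a+b)\langle B_kw,w\rangle\ge\|B_kw\|^2+ab\|w\|^2\ge2\sqrt{ab}\,\|B_kw\|\|w\| .$$
Hence it always holds with $\beta=2\sqrt\kappa/(1+\kappa)$, where $\kappa=b/a$. This is the classical bound on the angle of an operator [19]. Smaller classes of drift may allow a larger $\beta$. Define
$$\alpha=\frac{2\beta}{1+\beta},\qquad r_*=\frac{1+\alpha}{2}.$$

**Lemma 3.1.** *Suppose that Assumptions 2.2 and 2.3 and Condition 3.1 hold, and that $\gamma_k\equiv\gamma\in(0,1/(2b)]$. If $m_0=\Sigma^{1/2}z_0\neq0$, then the solution of (5) satisfies*
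$$\|m_k\|^2\le\|m_0\|^2\left(1+a\gamma k\,\frac{\|m_0\|^2}{\|z_0\|^2}\right)^{-\alpha(1-\gamma b/2)},\qquad k\ge0 .$$

### 3.2 Convergence Rates of the Algorithm

The next lemma shows that drift changes the usual variance bound only by a constant.

**Lemma 3.2.** *Suppose that Assumptions 2.1–2.3 hold, $\gamma_k\equiv\gamma>0$ and $\gamma(L+\lambda)\le1$. Then, for $n\ge2$,*
$$\mathbb E\big\|\Sigma^{1/2}(\bar f-\mathbb E\bar f)\big\|^2\le\frac Cn\left(\lambda+\frac1{\gamma N}\right)^{-p}.$$

Let $\bar r=\min\{r,r_*\}$. Let $\Lambda=\log n$ if $r=r_*$, and $\Lambda=1$ otherwise. Put
$$T_n=(n\Lambda)^{\frac1{2\bar r+p}},\qquad \psi_n=\frac{T_n^p}{n}=\Lambda T_n^{-2\bar r}=n^{-\frac{2\bar r}{2\bar r+p}}\Lambda^{\frac p{2\bar r+p}}.\tag{6}$$

**Theorem 3.1.** *For the algorithm (2), suppose that Assumptions 2.1–2.3 and Condition 3.1 hold. If $\lambda=0$ and $\gamma_k\equiv T_n/N$, then $\mathbb E\,\mathcal E(\bar f)\le C\psi_n$ for all $n\ge C$.*

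With weight decay, the angle no longer affects the exponent.

**Theorem 3.2.** *For the algorithm (2), suppose that Assumptions 2.1–2.3 hold with $1/2\le r\le1$. If $\lambda=n^{-1/(2r+p)}$ and $\gamma_k\equiv1/(L+1)$, then $\mathbb E\,\mathcal E(\bar f)\le Cn^{-2r/(2r+p)}$ for all $n\ge C$.*

## 4. Exact Rates for Two Classes of Drift

In this section $\mu_i=i^{-1/p}$ and $L\ge(b/a)(\operatorname{tr}\Sigma+3)$. We consider two classes $\mathcal P$ of input laws. To each we attach a planar set $U$, which describes where a whitened covariance can send a unit vector.

**Definition 4.1.** The *covariance class* $\mathcal P_{\rm cov}$ consists of all laws satisfying Assumption 2.2. Its set $U$ is the closed disc with diameter $[a,b]\times\{0\}$.

**Definition 4.2.** The *likelihood ratio class* $\mathcal P_{\rm lr}$ consists of all laws whose density with respect to $\mathcal N(0,\Sigma)$ lies in $[a,b]$. With $G_1,G_2$ independent standard normal variables, its set is
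$$U=\big\{(\mathbb E[\ell G_1^2],\ \mathbb E[\ell G_1G_2]):\ \ell=\ell(G_1,G_2),\ a\le\ell\le b,\ \mathbb E\ell=1\big\}.$$

For either class we take
$$\beta=\min_{u\in U}\frac{u_1}{|u|},\tag{7}$$
and define $\alpha$, $r_*$ and $\psi_n$ with this value. For $\mathcal P_{\rm cov}$, the tangent from the origin to the disc gives $\beta=2\sqrt\kappa/(1+\kappa)$, so
$$r_*=\frac12+\frac{2\sqrt\kappa}{(1+\sqrt\kappa)^2}.$$

**Lemma 4.1.** *The following hold for either class.*

*(i) The set $U$ is compact, convex and symmetric about the first axis. It contains a disc of some radius $\delta>0$ around $(1,0)$, and its points satisfy $a\le u_1\le|u|\le b$. In particular, $0<\beta<1$.*

*(ii) Every sequence of laws in $\mathcal P$ satisfies Assumption 2.2 and Condition 3.1.*

*(iii) For all orthonormal $\varphi_1,\varphi_2$ and all $u\in U$, some law in $\mathcal P$ has a whitened covariance $B$ with $B\varphi_1=u_1\varphi_1+u_2\varphi_2$.*

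Knyazev and Lashuk [20] used a similar description of the attainable directions to study variable preconditioners in finite dimensions.

Let $t_k=\sum_{j<k}\gamma_j$. For $0\le\varepsilon\le1/2$, let
$$h_\varepsilon=\sqrt\varepsilon\sum_{i\ge1}i^{-1/2}\mu_i^{\alpha/2+\varepsilon}e_i .$$
Thus $h_0=0$. Positive values of $\varepsilon$ are needed only for the logarithm at $r=r_*$.

**Lemma 4.2.** *For either class there are $c,\varepsilon_0>0$ with the following property. Given step sizes $\gamma_k\in[0,1/(4b)]$ and $\varepsilon\in[0,\varepsilon_0]$, there is a deterministic sequence of laws in $\mathcal P$ for which the solution of (5) with $m_0=e_1+h_\varepsilon$ satisfies*
$$\Big\|\Sigma^{1/2}\sum_k\omega_km_k\Big\|\ge c\,T^{-r_*}\big(1+\sqrt\varepsilon\,T^{-\varepsilon}\log T\big)$$
*for all $T\ge2$ and all weights as in (3) with $\sum_{k:\,t_k\le T}\omega_k\ge1/2$.*

Define the best worst-case risk of unregularized SGD by
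$$\mathcal R_n(\mathcal P,r)=\inf_{\gamma,\omega}\ \sup\ \mathbb E\,\mathcal E(\hat f).$$
The infimum is over step sizes in $[0,1/(4b)]$ and weights as in (3), which may depend on $n$ and on all parameters. The supremum is over sequences of input laws in $\mathcal P$, and over noises and targets satisfying Assumptions 2.1 and 2.3.

**Theorem 4.1.** *For $\mathcal P\in\{\mathcal P_{\rm cov},\mathcal P_{\rm lr}\}$ and every $r\ge1/2$, as $n\to\infty$,*
$$\mathcal R_n(\mathcal P,r)\asymp\begin{cases}n^{-\frac{2r}{2r+p}},&r<r_*,\\[2pt] n^{-\frac{2r_*}{2r_*+p}}(\log n)^{\frac p{2r_*+p}},&r=r_*,\\[2pt] n^{-\frac{2r_*}{2r_*+p}},&r>r_*.\end{cases}$$

**Corollary 4.1.** *For either class and $1/2\le r\le1$, the minimax risk over all estimators is of order $n^{-2r/(2r+p)}$. SGD with weight decay attains this order. Unregularized SGD attains it if and only if $r<r_*$.*

**Remark 4.1.** For $r>r_*$, the lower bound uses only the targets $0$ and $-e_1/2$, so no stronger smoothness assumption removes it. The drift depends on the step sizes but not on the observed data.

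**Remark 4.2.** The loss for $r\le1$ is caused by variation in time. Suppose $\Sigma_k\equiv\Sigma'$ and let $s=r-1/2\le1/2$. The Löwner–Heinz inequality gives $\Sigma^{2s}\preceq a^{-2s}(\Sigma')^{2s}$, and hence $\|(I-\gamma\Sigma')^Nf^*\|\le(a\gamma N)^{-s}$. The proof of Theorem 3.1 then gives the minimax rate without weight decay.

**Remark 4.3.** For $\mathcal P_{\rm cov}$ the lower bound also holds with bounded inputs. Its proof uses only second moments, and any covariance $\Sigma'$ is realized on the sphere of radius $\sqrt{\operatorname{tr}\Sigma'}$ by sampling its eigendirections in proportion to the eigenvalues.

**Remark 4.4.** For $\mathcal P_{\rm cov}$, the ratios $\kappa=4,9,100$ give $r_*=17/18,\ 7/8,\ 161/242$. For $\mathcal P_{\rm lr}$ the threshold is at least as large, but it still tends to $1/2$ as $a\to0$ and $b\to\infty$. Indeed, take $\ell=a+(1-a)\mathbf 1_D/\mathbb P(D)$ with $D=\{G_2\ge MG_1\ge0\}$. Then $u_2/u_1$ has a limit of at least $M$ as $a\to0$, and $M$ is arbitrary.

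## 5. Conclusions

We have found the exact worst-case rate of unregularized one-pass SGD under two classes of bounded drift. Drift makes the algorithm saturate at a smoothness level strictly between $1/2$ and $1$, determined by a single angle. Deterministic step sizes up to $1/(4b)$ and convex averaging cannot raise this level, whereas weight decay raises it to $1$.

Several questions remain. (i) Our upper bounds assume independent data, and drift that reacts to the iterates may also affect the variance. (ii) Our lower bound does not cover momentum or data-dependent step sizes. (iii) For bounded likelihood ratios with a non-Gaussian test law, Theorem 3.1 applies, but we do not know the exact threshold.

## Appendix A. Proofs of the Theorems and the Corollary

*Proof of Theorem 3.1.* Write $T=T_n$ and $\gamma=T/N$. Since $2\bar r+p>1$, we have $\gamma L\le1$ and $\gamma b\log n\le1$ for large $n$. By Lemma 3.2, the variance part of the risk is at most $CT^p/n=C\psi_n$.

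We now bound the bias. Since $(I-\gamma\Sigma_k)^2\preceq I-a\gamma\Sigma$,
$$\|m_{k+1}\|^2\le\|m_k\|^2-a\gamma\|\Sigma^{1/2}m_k\|^2 .$$
Convexity and summation give
$$\mathcal E(\mathbb E\bar f)\le\frac1N\sum_{k=N}^{2N-1}\|\Sigma^{1/2}m_k\|^2\le\frac{\|m_N\|^2}{aT}.\tag{A.1}$$
By (6), it suffices to show that $\|m_N\|^2\le C\Lambda T^{1-2\bar r}$. For $r=1/2$ this follows from $\|m_N\|\le1$.

For $r>1/2$, write $m_0=\sum_{j\ge0}m^{(j)}$, where $m^{(j)}$ is the component with eigenvalues in $(2^{-j-1},2^{-j}]$. Then
$$\|m^{(j)}\|^2\ge2^{-j-1}\|\Sigma^{-1/2}m^{(j)}\|^2,\qquad \sum_j2^{j(2r-1)}\|m^{(j)}\|^2\le1 .$$
Apply Lemma 3.1 to each nonzero component. Replacing its exponent by $-\alpha$ costs a factor of at most $n^{\gamma b/2}\le2$. By linearity and the triangle and Cauchy–Schwarz inequalities,
$$\begin{aligned}\|m_N\|^2&\le2\sum_{j\ge0}2^{-j(2r-1)}\big(1+aT2^{-j-1}\big)^{-\alpha}\\&\le CT^{-\alpha}\sum_{2^j\le T}2^{2j(r_*-r)}+CT^{1-2r}\ \le\ C\Lambda T^{1-2\bar r}.\qquad\square\end{aligned}$$

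*Proof of Theorem 3.2.* By Lemma 3.2, the variance is at most $C\lambda^{-p}/n=C\lambda^{2r}$.

Let $K=\gamma(\Sigma_k+\lambda I)$ and $q=-\lambda(\Sigma_k+\lambda I)^{-1}f^*$. Then $0\preceq K\preceq I$, and (4) reads $m_{k+1}=(I-K)m_k+Kq$. Therefore
$$\|m_{k+1}\|^2=\langle(I-K)m_k,m_k\rangle+\langle Kq,q\rangle-\langle K(I-K)(m_k-q),m_k-q\rangle,$$
where the last inner product is nonnegative. We have $\Sigma_k+\lambda I\succeq a(\Sigma+\lambda I)$, and $\mu^{2r-1}\lambda^{2-2r}\le\mu+\lambda$ for $\mu>0$. Hence
$$\langle Kq,q\rangle\le\frac{\gamma\lambda^2}a\langle(\Sigma+\lambda I)^{-1}f^*,f^*\rangle\le\frac{\gamma\lambda^{2r}}a .$$
It follows that
$$\|m_{k+1}\|^2\le(1-\gamma\lambda)\|m_k\|^2-a\gamma\|\Sigma^{1/2}m_k\|^2+\gamma\lambda^{2r}/a.\tag{A.2}$$

Iterating (A.2) gives $\|m_N\|^2\le e^{-\gamma\lambda N}+\lambda^{2r-1}/a$. This is at most $C\lambda^{2r-1}$, because $\gamma\lambda N$ grows like a positive power of $n$. Summing (A.2) over $N\le k<2N$ now yields
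$$\mathcal E(\mathbb E\bar f)\le\frac{\|m_N\|^2}{a\gamma N}+\frac{\lambda^{2r}}{a^2}\le C\lambda^{2r}.\qquad\square$$

*Proof of Theorem 4.1.* The upper bound follows from Theorem 3.1 and Lemma 4.1(ii). For the lower bound, fix the step sizes and weights, and put $T=T_n$. Take i.i.d. $\mathcal N(0,\sigma^2)$ noises independent of the inputs. We show that weight on late iterates forces a large variance, and weight on early iterates forces a large bias.

*Case 1: $\sum_{k:\,t_k>T}\omega_k\ge1/2$.* Take $f^*=0$ and i.i.d. inputs with law $\mathcal N(0,\Sigma)\in\mathcal P$. Then $\hat f=\sum_{j<n}\xi_jQ_jx_j$, where
$$Q_j=\gamma_j\sum_{k>j}\omega_k\prod_{j<l<k}(I-\gamma_lx_l\otimes x_l),$$
with later factors on the left. The operator $Q_j$ is independent of $x_j$. Its mean is diagonal in $\{e_i\}$, with entries
$$q_{ij}=\gamma_j\sum_{k>j}\omega_k\prod_{j<l<k}(1-\gamma_l\mu_i).$$
Jensen's inequality conditionally on $x_j$, followed by the Cauchy–Schwarz inequality, gives
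$$\mathbb E\,\mathcal E(\hat f)=\sigma^2\sum_{i,j}\mu_i\,\mathbb E\langle Q_jx_j,e_i\rangle^2\ge\sigma^2\sum_{i,j}\mu_i^2q_{ij}^2\ge\frac{\sigma^2}n\sum_i\Big(\sum_j\mu_iq_{ij}\Big)^2 .$$
By telescoping,
$$\sum_j\mu_iq_{ij}=\sum_k\omega_k\Big(1-\prod_{l<k}(1-\gamma_l\mu_i)\Big)\ge\frac{1-e^{-T\mu_i}}2 .$$
The indices $i\le T^p$ therefore contribute at least $cT^p/n=c\psi_n$.

*Case 2: $\sum_{k:\,t_k\le T}\omega_k\ge1/2$.* By Jensen's inequality, $\mathbb E\,\mathcal E(\hat f)\ge\|\Sigma^{1/2}\sum_k\omega_km_k\|^2$.

If $r<r_*$, use the same i.i.d. inputs and $f^*=\mu_i^{r-1/2}e_i$ with $i=\lceil T^p\rceil$. Then $c/T\le\mu_i\le1/T$, and $\prod_{l<k}(1-\gamma_l\mu_i)\ge e^{-2}$ whenever $t_k\le T$. All these products are positive, so the risk is at least $c\mu_i^{2r}\ge c\psi_n$.

If $r>r_*$, use $f^*=-e_1/2$ and the laws of Lemma 4.2 with $\varepsilon=0$. By linearity of (5), the risk is at least $cT^{-2r_*}=c\psi_n$.

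If $r=r_*$, use $f^*=-(e_1+h_\varepsilon)/2$ with $\varepsilon=1/\log T$, which is at most $\varepsilon_0$ for large $n$. Assumption 2.3 holds because $2r-1=\alpha$ and
$$\|\Sigma^{-\alpha/2}h_\varepsilon\|^2=\varepsilon\sum_ii^{-1-2\varepsilon/p}\le\varepsilon+p/2\le1 .$$
Lemma 4.2 bounds the risk below by $cT^{-2r_*}\log T\ge c\psi_n$. $\square$

*Proof of Corollary 4.1.* By Theorems 3.2 and 4.1, only the standard lower bound for all estimators remains. Take i.i.d. $\mathcal N(0,\Sigma)$ inputs and $\mathcal N(0,\sigma^2)$ noises. Let $q=\lceil n^{p/(2r+p)}\rceil$, and consider the targets
$$c\sum_{q<i\le2q}\pm(n\mu_i)^{-1/2}e_i .$$
For small $c$ they satisfy Assumption 2.3. Two sample laws whose targets differ in one sign have Kullback–Leibler divergence $2c^2/\sigma^2\le1$. By Assouad's lemma [21], every estimator gets a fixed fraction of the signs wrong in expectation for some target. Each wrong sign costs at least $c^2/n$, so the risk is at least a constant times $q/n$. $\square$

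## Appendix B. Proofs of the Lemmas

*Proof of Lemma 3.1.* Put $w_k=\Sigma^{1/2}m_k$, $u_k=B_kw_k$ and $z_{k+1}=z_k-\gamma u_k$. Then $m_k=\Sigma^{1/2}z_k$ for all $k$, and $m_k\ne0$ because $\gamma b<1$. Define
$$A_k=\|m_k\|^2=\langle w_k,z_k\rangle,\qquad Z_k=\|z_k\|^2\ge A_k,\qquad D_k=\langle u_k,w_k\rangle .$$
Since $\|\Sigma^{1/2}u_k\|^2\le\|u_k\|^2\le bD_k$,
$$A_{k+1}\le A_k\big(1-\gamma(2-\gamma b)D_k/A_k\big).\tag{B.1}$$

The vector $w_k-2(A_k/Z_k)z_k$ is the reflection of $w_k$ in the hyperplane $z_k^\perp$, so it has norm $\|w_k\|$. Taking its inner product with $u_k$ and using Condition 3.1 gives
$$D_k-2\frac{A_k}{Z_k}\langle u_k,z_k\rangle\le\|u_k\|\|w_k\|\le\frac{D_k}\beta .$$
Also $\|u_k\|^2\le bD_kZ_k/A_k$. Expanding $\|z_k-\gamma u_k\|^2$, we obtain
$$Z_{k+1}\le Z_k\big(1+\gamma(\beta^{-1}-1+\gamma b)D_k/A_k\big).\tag{B.2}$$

Let $\theta=(\beta^{-1}-1+\gamma b)/(2-\gamma b)>0$. By (B.1), (B.2) and $1+t\le e^t$, the sequence $Z_kA_k^\theta$ is nonincreasing. With $q_k=A_k/A_0$, this and $A_k^2\le\|w_k\|^2Z_k$ give
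$$\frac{D_k}{A_k}\ge\frac{a\|w_k\|^2}{A_k}\ge\frac{aA_k}{Z_k}\ge\frac{aA_0}{Z_0}\,q_k^{1+\theta}.$$
Hence (B.1) implies $q_{k+1}\le q_k\big(1-a\gamma(A_0/Z_0)q_k^{1+\theta}\big)$. Since $(1-t)^{-(1+\theta)}\ge1+t$ on $[0,1)$,
$$q_{k+1}^{-(1+\theta)}\ge q_k^{-(1+\theta)}+a\gamma A_0/Z_0 .$$
Summing over $k$ proves the lemma, because $1/(1+\theta)=\alpha(1-\gamma b/2)$. $\square$

*Proof of Lemma 3.2.* Let $d_k=f_k-f^*$ and $R=1+\sigma^2/L$. We first prove
$$\mathbb E\langle d_k,\varphi\rangle^2\le R\|\varphi\|^2,\qquad \varphi\in\mathscr H,\tag{B.3}$$
a bound of the kind used for i.i.d. data in [22]. It holds for $k=0$. Put $\gamma'=\gamma/(1-\gamma\lambda)\le1/L$. Then
$$d_{k+1}=(1-\gamma\lambda)d'-\gamma\lambda f^*,\qquad d'=(I-\gamma'x_k\otimes x_k)d_k+\gamma'\xi_kx_k .$$
If (B.3) holds at time $k$, conditioning on $x_k$ gives
$$\begin{aligned}\mathbb E\langle d',\varphi\rangle^2&\le R\,\mathbb E\|(I-\gamma'x_k\otimes x_k)\varphi\|^2+\gamma'^2\sigma^2\langle\Sigma_k\varphi,\varphi\rangle\\&\le R\|\varphi\|^2-\gamma'(R-\gamma'\sigma^2)\langle\Sigma_k\varphi,\varphi\rangle\ \le\ R\|\varphi\|^2 .\end{aligned}$$
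Convexity of the square gives (B.3) at time $k+1$.

Let $P_k=I-\gamma(\Sigma_k+\lambda I)$, so $0\preceq P_k\preceq I$. The centered error $\tilde d_k=d_k-m_k$ satisfies $\tilde d_0=0$ and
$$\tilde d_{k+1}=P_k\tilde d_k+\gamma\zeta_k,\qquad \zeta_k=(\xi_k-\langle d_k,x_k\rangle)x_k+\Sigma_kd_k .$$
The $\zeta_k$ are martingale differences. By (B.3) and Assumption 2.2,
$$\mathbb E\langle\zeta_k,\varphi\rangle^2\le\mathbb E\big[(\sigma^2+R\|x_k\|^2)\langle x_k,\varphi\rangle^2\big]\le(L+2\sigma^2)\langle\Sigma_k\varphi,\varphi\rangle .$$

Fix $i$. Define deterministic vectors backwards in time by $q_{2N}=0$ and $q_k=P_kq_{k+1}+\mathbf 1_{\{k\ge N\}}e_i$. Summation by parts gives
$$\langle\bar f-\mathbb E\bar f,e_i\rangle=\frac\gamma N\sum_{k<2N}\langle\zeta_k,q_{k+1}\rangle .$$
Consequently,
$$\operatorname{Var}\langle\bar f,e_i\rangle\le(L+2\sigma^2)\frac{\gamma^2Q}{N^2},\qquad Q=\sum_{k<2N}\langle(\Sigma_k+\lambda I)q_{k+1},q_{k+1}\rangle.\tag{B.4}$$

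Since $P_k^2\preceq P_k$,
$$\|q_k\|^2-2\cdot\mathbf 1_{\{k\ge N\}}\langle q_k,e_i\rangle\le\|P_kq_{k+1}\|^2\le\|q_{k+1}\|^2-\gamma\langle(\Sigma_k+\lambda I)q_{k+1},q_{k+1}\rangle .$$
Summing gives $\gamma Q\le2\sum_{k=N}^{2N-1}\langle q_k,e_i\rangle$. The last sum is at most $N^2$, since $\|q_k\|\le N$. By the Cauchy–Schwarz inequality and $\Sigma_k\succeq a\Sigma$, it is also at most $\sqrt{NQ/(a\mu_i+\lambda)}$. Thus
$$\gamma^2Q\le\min\Big\{2\gamma N^2,\ \frac{4N}{a\mu_i+\lambda}\Big\}\le\frac{8N}{a(\mu_i+t)},\qquad t=\lambda+\frac1{\gamma N}.$$
Multiply (B.4) by $\mu_i$ and sum over $i$. The lemma follows from
$$\sum_i\frac{\mu_i}{\mu_i+t}\le\int_0^\infty\frac{dx}{1+tx^{1/p}}=Ct^{-p}.\qquad\square$$

*Proof of Lemma 4.1.* For $x\sim\mathcal N(0,\Sigma')$ we have
$$\mathbb E[\|x\|^2x\otimes x]=(\operatorname{tr}\Sigma')\Sigma'+2(\Sigma')^2 .$$
By the choice of $L$, Assumption 2.2 therefore holds for every centered Gaussian law with $a\Sigma\preceq\Sigma'\preceq b\Sigma$, and for every law in $\mathcal P_{\rm lr}$.

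Consider $\mathcal P_{\rm cov}$. Part (i) is immediate, and Condition 3.1 was verified in Section 3.1. For (iii), let $B$ act on $\operatorname{span}\{\varphi_1,\varphi_2\}$ by
$$\begin{pmatrix}u_1&u_2\\u_2&a+b-u_1\end{pmatrix},$$
and as the identity on the complement. Its spectrum lies in $[a,b]$ because $u\in U$. Take the law $\mathcal N(0,\Sigma^{1/2}B\Sigma^{1/2})$.

Consider $\mathcal P_{\rm lr}$. Under $\mathcal N(0,\Sigma)$, the variables $G_\varphi=\sum_i\mu_i^{-1/2}\langle\varphi,e_i\rangle\langle x,e_i\rangle$ form a centered Gaussian family with covariance $\langle\varphi,\varphi'\rangle$. The law with density $\ell$ satisfies
$$\langle B\varphi,\varphi'\rangle=\mathbb E[\ell\,G_\varphi G_{\varphi'}].$$
Choosing $\ell=\ell(G_{\varphi_1},G_{\varphi_2})$ proves (iii), since $G_{\varphi'}$ is independent of these two variables when $\varphi'\perp\varphi_1,\varphi_2$.

Conversely, take any law in the class and a unit vector $\varphi_1$. Write $B\varphi_1=u_1\varphi_1+u_2\varphi_2$ with $\varphi_2$ a unit vector orthogonal to $\varphi_1$. Conditioning $\ell$ on $(G_{\varphi_1},G_{\varphi_2})$ shows that $u\in U$. This proves (ii).

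The set $U$ is the image of a convex weak-* compact subset of $L^\infty$ under a weak-* continuous linear map, so it is compact and convex. Replacing $G_2$ by $-G_2$ gives the symmetry. The bounds on $u$ follow from (iii) and $aI\preceq B\preceq bI$. Finally, let $\vartheta$ be the polar angle of $(G_1,G_2)$. The function $\ell=1+2s_1\cos2\vartheta+2s_2\sin2\vartheta$ is admissible for $|s|\le\frac12\min\{1-a,b-1\}$, and gives $u=(1+s_1,s_2)$. $\square$

*Proof of Lemma 4.2.* We prescribe a trajectory and then show that laws in $\mathcal P$ produce it. Put
$$\nu=1-\alpha=\frac{1-\beta}{1+\beta}\in(0,1),\qquad v=\sum_{i\ge1}i^{-1/2}\mu_i^{(1+\nu)/2}e_i .$$
Note that $\Sigma^{-1/2}v\in\mathscr H$ and $\beta=(1-\nu)/(1+\nu)$. The main part of the trajectory is a discrete version of $S\mapsto S^\nu e^{-S\Sigma}v$.

*Step 1: The form of the trajectory.* We will choose numbers $\eta_k\in[a/2,2b]$ and $\iota_k\ge0$. Starting from $S_0=g_0=0$ and $\Pi_0=I$, set
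$$\tau_k=\gamma_k\eta_k\le\tfrac12,\quad S_{k+1}=S_k+\tau_k,\quad \Pi_{k+1}=(I-\tau_k\Sigma)\Pi_k,\quad g_{k+1}=g_k+\gamma_k\iota_k,$$
and
$$m_k=\Pi_k(e_1+h_\varepsilon+g_kv),\qquad w_k=\Sigma^{1/2}m_k .$$
The $i$-th eigenvalue of $\Pi_k$ lies between $e^{-2S_k\mu_i}$ and $e^{-S_k\mu_i}$. In particular, $m_k$ is nonzero and has nonnegative coordinates. Direct substitution gives
$$m_{k+1}=m_k-\gamma_k\Sigma^{1/2}u_k,\qquad u_k=\eta_kw_k-\iota_k\Sigma^{-1/2}\Pi_{k+1}v.\tag{B.5}$$

For $u\in\mathscr H$, let $u^\perp$ be its component orthogonal to $w_k$, and define
$$J_k(u)=\left(\frac{\langle u,w_k\rangle}{\|w_k\|^2},\ \frac{\|u^\perp\|}{\|w_k\|}\right).$$
This map is Lipschitz with constant $1/\|w_k\|$. It satisfies $J_k(sw_k+s'u)=s(1,0)+s'J_k(u)$ for $s,s'\ge0$.

If $J_k(u_k)\in U$, then Lemma 4.1(iii) provides a law with $B_kw_k=u_k$, and (B.5) becomes (5). We therefore need $J_k(u_k)\in U$ for every $k$.

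*Step 2: The early steps.* Let $\bar S\ge1$ be a constant to be fixed in Step 4, and put $c_0=\delta e^{-2}/\|\Sigma^{-1/2}v\|$. While $S_k\le\bar S$, choose
$$\eta_k=1,\qquad \iota_k=c_0\mathbf 1_{\{S_k<1\}}.$$
If $S_k<1$, then $\|w_k\|\ge e^{-2}$ and $\|u_k-w_k\|\le\delta\|w_k\|$. If $1\le S_k\le\bar S$, then $u_k=w_k$. In both cases $J_k(u_k)\in U$. These choices also ensure that $g_k\ge c_0$ whenever $S_k\ge1$.

*Step 3: An angle estimate.* Write $S=S_k$ and
$$\hat w=g_k\Sigma^{1/2}\Pi_kv,\qquad \hat z=g_k\Sigma^{-1/2}\Pi_kv,\qquad \rho_k=\frac{\sqrt\varepsilon\,S^{\nu-\varepsilon}}{g_k}.$$
We claim that there are constants $c_1,\bar\rho\in(0,1]$ and $\underline S\ge1$ with the following property. If $S\ge\underline S$ and $\rho_k\le\bar\rho$, then the vector
$$u'=w_k-\frac{\nu+c_1\rho_k}{S}\,\hat z$$
satisfies
$$\frac{\langle u',w_k\rangle}{\|u'\|\|w_k\|}\ge\beta-CS^{-p},\qquad \frac12\le\frac{\|u'\|}{\|w_k\|}\le2,\qquad \|\hat w\|\le2\|w_k\|.\tag{B.6}$$
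All constants in this step are independent of $\bar S$, of $\varepsilon\in[0,1/2]$ and of the step sizes.

To prove the claim, normalize by setting
$$W=\frac{\hat w}{\|\hat w\|},\qquad V=\frac{\hat z}{S\|\hat w\|},\qquad Y=\frac{\Sigma^{1/2}\Pi_kh_\varepsilon}{\|\hat w\|}.$$
In the notation of Lemma C.1,
$$\|\hat w\|^2=g_k^2M(\nu+2),\qquad \langle\hat w,\hat z\rangle=g_k^2M(\nu+1),\qquad \|\hat z\|^2=g_k^2M(\nu).$$
For large $S$, that lemma gives
$$\langle W,V\rangle=\frac2{1+\nu}+O(S^{-p}),\qquad \|V\|^2=\frac4{\nu(1+\nu)}+O(S^{-p}).$$
Hence
$$\langle W-\nu V,W\rangle=\beta+O(S^{-p}),\qquad \|W-\nu V\|^2=1+O(S^{-p}).\tag{B.7}$$

The same lemma gives
$$\|Y\|^2=\frac{\varepsilon M(1+\alpha+2\varepsilon)}{g_k^2M(\nu+2)}\le C\rho_k^2$$
and
$$\langle Y,2W-\nu V\rangle=\frac{\sqrt\varepsilon\,\big(2M(2+\varepsilon)-\nu M(1+\varepsilon)/S\big)}{g_kM(\nu+2)}\ge c\rho_k.\tag{B.8}$$
The last inequality holds for large $S$, because the bracket equals $\big(1+\varepsilon-\nu+O(S^{-p})\big)M(1+\varepsilon)/S$ and $\nu<1$.

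Since $\|\Sigma^{1/2}\Pi_ke_1\|\le e^{-S}$ and $\|\hat w\|\ge cS^{-(\nu+2)/2}$, we have, in norm,
$$\frac{w_k}{\|\hat w\|}=W+Y+O(S^{-p}),\qquad \frac{u'}{\|\hat w\|}=W-\nu V+Y-c_1\rho_kV+O(S^{-p}).$$
This proves the last two assertions of (B.6) for small $\bar\rho$ and large $\underline S$.

The function $F(u,w)=\langle u,w\rangle/(\|u\|\|w\|)$ has bounded first and second derivatives where both norms lie in $[1/2,2]$. At unit vectors with $\langle u,w\rangle=\beta$, its derivative in the direction $(Y,Y)$ is $(1-\beta)\langle Y,u+w\rangle$. Taylor's formula at $(W-\nu V,W)$, together with (B.7) and (B.8), gives
$$F(u',w_k)\ge\beta+(1-\beta)c\rho_k-Cc_1\rho_k-C\rho_k^2-CS^{-p}.$$
Choosing $c_1$ and $\bar\rho$ small proves the claim.

*Step 4: The late steps.* Suppose that $S=S_k>\bar S\ge\underline S$ and $\rho_k\le\bar\rho$. Step 5 will verify the latter inequality inductively.

By (B.6) and $0<\beta<1$, the point $J_k(u')$ is within $CS^{-p}$ of a point $J^\circ$ of the same length in the cone $\{u\in\mathbb R^2:u_1\ge\beta|u|\}$. By (7) and Lemma 4.1(i), $U$ meets every ray of this cone, at a point of length between $a$ and $b$. Thus $\eta'J^\circ\in U$ for some $\eta'\in[a/2,2b]$. Set
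$$\chi_k=(\bar S/S)^p,\qquad \eta_k=\chi_k+(1-\chi_k)\eta',\qquad \iota_k=(1-\chi_k)\eta'\,\frac{(\nu+c_1\rho_k)g_k}{S}.$$
Since $g_k\Sigma^{-1/2}\Pi_{k+1}v=\hat z-\tau_k\hat w$, (B.5) gives
$$u_k=\chi_kw_k+(1-\chi_k)\eta'\Big(u'+\frac{(\nu+c_1\rho_k)\tau_k}{S}\,\hat w\Big).$$
Consequently,
$$J_k(u_k)=\chi_k(1,0)+(1-\chi_k)\eta'J^\circ+E,\qquad |E|\le C_1S^{-p},$$
where $C_1$ does not depend on $\bar S$.

Now fix $\bar S\ge\underline S$ with $\delta\bar S^p\ge C_1$. Then $|E|\le\delta\chi_k$. Hence $J_k(u_k)$ is a convex combination of $(1,0)+E/\chi_k\in U$ and $\eta'J^\circ\in U$, and so it lies in $U$.

*Step 5: Growth of $g_k$.* Let $k_0$ be the first index with $S_{k_0}>\bar S$. If there is none, (B.9) below follows from $g_k\ge c_0$. Otherwise, suppose Step 4 has been carried out for $k_0\le l<k$. Put $\tau_l'=\tau_l-\gamma_l\chi_l\ge0$. Then $\tau_l(1-CS_l^{-p})\le\tau_l'\le\tau_l$, and
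$$g_{l+1}=\Big(1+\frac{\nu\tau_l'}{S_l}\Big)g_l+c_1\sqrt\varepsilon\,\tau_l'S_l^{\nu-1-\varepsilon}.$$
Since $S_{l+1}\le2S_l$, comparison with an integral gives $\sum_{l\ge k_0}\tau_lS_l^{-1-p}\le C$. Using $t-t^2\le\log(1+t)\le t$, we obtain, for $k_0\le j\le k$,
$$\sum_{l=j}^{k-1}\frac{\tau_l'}{S_l}\ge\log\frac{S_k}{S_j}-C,\qquad \prod_{l=j}^{k-1}\Big(1+\frac{\nu\tau_l'}{S_l}\Big)\ge c\Big(\frac{S_k}{S_j}\Big)^\nu .$$
We solve the recursion, using $g_{k_0}\ge c_0$ and $S_{k_0}\le\bar S+1/2$. This gives
$$g_k\ge cS_k^\nu\Big(1+\sqrt\varepsilon\,S_k^{-\varepsilon}\sum_{l=k_0}^{k-1}\frac{\tau_l'}{S_l}\Big).$$
The sum is nonnegative and at least $\log S_k-C$, and $\sqrt\varepsilon S_k^{-\varepsilon}\le1$. Hence
$$g_k\ge c_2S_k^\nu\big(1+\sqrt\varepsilon\,S_k^{-\varepsilon}\log S_k\big),\tag{B.9}$$
with $c_2$ independent of $\varepsilon$. After decreasing $c_2$, this also holds when $1\le S_k\le\bar S$.

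In particular, $\rho_k\le\sqrt\varepsilon/c_2$. With $\varepsilon_0=\min\{1/2,(c_2\bar\rho)^2\}$ we get $\rho_k\le\bar\rho$, which closes the induction. The laws are now defined for all $k$.

*Step 6: Averaging.* Let
$$I_0=\{k:S_k<1\},\qquad I_j=\{k:2^{j-1}\le S_k<2^j\}\quad(j\ge1),\qquad \Omega_j=\sum_{k\in I_j}\omega_k .$$
Let $j_0$ be the least integer with $2^{j_0}>2bT$. Since $S_k\le2bt_k$, we have $\sum_{j\le j_0}\Omega_j\ge1/2$. Put
$$s=\sqrt\varepsilon\,T^{-\varepsilon}\le1,\qquad X=\Big\|\Sigma^{1/2}\sum_k\omega_km_k\Big\| .$$

Fix $1\le j\le j_0$ and let $q=\lceil2^{jp}\rceil$. For $q\le i<2q$ we have $\mu_i\asymp2^{-j}$. For these $i$ and for $k\in I_j$, (B.9) gives
$$\langle w_k,e_i\rangle\ge c\,i^{-1/2}2^{j\nu}2^{-j(\nu+2)/2}(1+sj)=c\,i^{-1/2}2^{-jr_*}(1+sj).$$
All coordinates of all $w_k$ are nonnegative, and $\sum_{q\le i<2q}1/i\ge1/2$. Therefore
$$X\ge c\,\Omega_j2^{-jr_*}(1+sj).$$
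This also holds for $j=0$, by considering the first coordinate. Since $1+sj_0\le(1+sj)(1+j_0-j)$,
$$\frac12\le CX\sum_{j\le j_0}\frac{2^{jr_*}}{1+sj}\le CX\,\frac{2^{j_0r_*}}{1+sj_0}.$$
Finally, $2^{j_0}\asymp T$ and $j_0\ge\log T$, which proves the lemma. $\square$

## Appendix C. A Key Lemma

**Lemma C.1.** *Let $\mu_i=i^{-1/p}$ and $\nu\in(0,1)$. For finitely many $\tau_l\in[0,1/2]$ with $S=\sum_l\tau_l\ge1$, define*
$$M(\theta)=\sum_{i\ge1}\frac{\mu_i^\theta}{i}\prod_l(1-\tau_l\mu_i)^2 .$$
*Then, uniformly in $\theta\in[\nu,3]$ and in the $\tau_l$,*
$$M(\theta)=p\,\Gamma(\theta)(2S)^{-\theta}\big(1+O(S^{-p})\big).$$

*Proof.* For $\theta\in[\nu,5]$, let $F_\theta(x)=x^{-1-\theta/p}\exp(-2Sx^{-1/p})$. The substitution $\mu=x^{-1/p}$ gives
$$\int_0^\infty F_\theta(x)\,dx=p\,\Gamma(\theta)(2S)^{-\theta}.$$
The function $F_\theta$ is unimodal, with maximum $O(S^{-\theta-p})$. Hence $\sum_{i\ge1}F_\theta(i)$ differs from the integral by at most the total variation of $F_\theta$, which is $O(S^{-\theta-p})$.

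Since $e^{-t-t^2}\le1-t\le e^{-t}$ on $[0,1/2]$,
$$e^{-2S\mu_i}(1-S\mu_i^2)\le\prod_l(1-\tau_l\mu_i)^2\le e^{-2S\mu_i}.$$
It follows that, for $\theta\in[\nu,3]$,
$$0\le\sum_iF_\theta(i)-M(\theta)\le S\sum_iF_{\theta+2}(i)=O(S^{-\theta-1}).$$
As $p<1$, the lemma follows. $\square$
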